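# Cyclic Block Multiplicative Iteration for Indefinite Complex Symmetric Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block multiplicative (BM) iteration of Liao and Zhang and its variants solve $(W+\mathrm iT)u=c$ by a real splitting, applied after the system has been rotated through a fixed angle. We ask which nonsingular complex symmetric systems can be solved if arbitrary angles are allowed and may change from step to step. With exact inner solves and no definiteness assumption, we prove that a convergent sequence of angles exists if and only if $W\otimes W+T\otimes T$ is nonsingular. A system of order $n$ then has a convergent cycle of odd length at most $n$, and a possibly longer one that needs at most $\lceil n/2\rceil$ real factorisations. Both bounds are sharp for every $n$. When the pencil $(T,W)$ has real eigenvalues, we find the shortest length exactly and construct the angles. We also characterise the compact spectral inclusion sets on which a single cycle converges for systems of all orders.

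**AMS subject classifications:** 65F10, 15A22, 30E10

**Key words:** Complex symmetric linear systems, indefinite matrices, block multiplicative iteration, cyclic parameters, convergence.

## 1. Introduction

Let $W,T\in\mathbb R^{n\times n}$ be symmetric. This paper concerns the system

$$\mathbf Au=c,\qquad \mathbf A=W+\mathrm iT,\qquad u,c\in\mathbb C^n, \tag{1.1}$$

where $\mathbf A$ is assumed nonsingular throughout. Damped wave propagation and structural dynamics lead to such systems, often with $W$ indefinite [2, 4]. For $u=x+\mathrm iy$ and $c=f+\mathrm ig$, the real form of (1.1) is

$$\begin{pmatrix}W&-T\\T&W\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix}. \tag{1.2}$$

Most convergence results for splitting iterations assume that some real combination of $W$ and $T$ is definite. This is so for the PMHSS method of Bai *et al.* [3], the GSOR and PGSOR methods [6, 14], and the block preconditioner studied by Axelsson *et al.* [1]. For indefinite problems, Xu [16] and Cao and Ren [5] assumed orderings such as $-T\prec W\preceq T$. Axelsson *et al.* [2] and, recently, Makhdomi and Salkuyeh [11] allowed $W$ to be indefinite but required $T$ to be positive definite.

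Liao and Zhang [10] introduced the block multiplicative (BM) preconditioner

$$P_{\rm BM}=\begin{pmatrix}W-\frac1\alpha T^2&-T\\ \frac1\alpha WT&W\end{pmatrix},\qquad\alpha>0.$$

The associated iteration needs no definiteness, but it needs $\rho(W^{-1}T)<1$. They therefore also applied it to $-\mathrm i\mathbf A$ (the VBM method) and to $(\omega-\mathrm i)\mathbf A$ with $\omega>0$ (the PBM method). Up to scaling, all three methods are the BM iteration for $e^{-\mathrm i\theta}\mathbf A$ with a fixed angle $\theta$. The scale-splitting method [7] uses the same rotations. Its two-step versions, due to Salkuyeh [13] and to Salkuyeh and Siahkolaei [15], alternate between two angles under definiteness assumptions, and are the closest earlier work known to us.

For an indefinite system, every fixed angle may fail. We ask *which systems can be solved by switching between angles, and how many angles this takes*. Allowing all real angles, and assuming exact inner solves, we prove the following.

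- A convergent sequence of angles exists if and only if $W\otimes W+T\otimes T$ is nonsingular. This holds for almost all pairs $(W,T)$.
- In that case some cycle of odd length at most $n$ converges, and so does some cycle with at most $\lceil n/2\rceil$ distinct angles. Neither bound can be lowered for any $n$.
- If in addition the pencil has real eigenvalues, the shortest length is an alternation number of the spectrum. It is at most $2\nu+1$ when $T\succ0$ and $W$ has $\nu$ negative eigenvalues.
- For a compact spectral inclusion set, a topological condition decides whether one cycle converges for all systems with spectrum in that set.

Section 2 defines the cyclic method, and Section 3 proves the convergence criterion. Section 4 treats shortest cycles, the number of factorisations and inclusion sets. Examples and concluding remarks follow in Sections 5 and 6.

## 2. The Cyclic BM Iteration and its Implementation

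For $\theta\in\mathbb R$ write $e^{-\mathrm i\theta}\mathbf A=W_\theta+\mathrm iT_\theta$, so that

$$W_\theta=W\cos\theta+T\sin\theta,\qquad T_\theta=T\cos\theta-W\sin\theta .$$

We call $\theta$ *admissible* if $W_\theta$ is nonsingular, and then put $S_\theta:=W_\theta^{-1}T_\theta$.

**Algorithm 2.1.** (One BM step with angle $\theta$.) Given $u\in\mathbb C^n$ and $\alpha>0$:

1. compute real vectors $r_1,r_2$ with $r_1+\mathrm ir_2=e^{-\mathrm i\theta}(c-\mathbf Au)$;
2. solve $W_\theta d_1=r_2$;
3. solve $W_\theta d_2=r_1+T_\theta d_1$;
4. replace $u$ by $u+d_2+\mathrm i(d_1-\alpha^{-1}T_\theta d_2)$.

The angles $0$ and $\pi/2$ give the BM and VBM steps of [10]. An angle in $(0,\pi/2)$ gives the PBM step with $\omega=\cot\theta$, after a rescaling of $\alpha$.

**Method 2.1.** (The cyclic BM iteration method.) Given an initial guess and a *cycle* $(\theta_1,\dots,\theta_m)$, apply Algorithm 2.1 with the angles $\theta_1,\dots,\theta_m,\theta_1,\dots,\theta_m,\dots$ in turn.

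We call $m$ the *length* of the cycle. One real symmetric factorisation is needed for each distinct angle modulo $\pi$. The cycle is *convergent* if its angles are admissible and the iterates tend to $\mathbf A^{-1}c$ from every initial guess.

The analysis rests on

$$C:=\overline{\mathbf A}^{\,-1}\mathbf A,\qquad\Lambda:=\sigma(C).$$

Since $C\overline C=I$, the set $\Lambda$ omits $0$ and is invariant under $z\mapsto1/\bar z$. If $W$ is nonsingular, its points are $(1+\mathrm iv)/(1-\mathrm iv)$ with $v\in\sigma(W^{-1}T)$. To a cycle we attach the numbers $\zeta_j:=e^{2\mathrm i\theta_j}$ and the function

$$R(z):=\prod_{j=1}^m\frac{z-\zeta_j}{z+\zeta_j}.$$

This is the rational function of the alternating direction method [12], with shifts confined to the unit circle. It satisfies $R(z)R(-z)=1$.

**Lemma 2.1.** *For admissible angles, the iteration matrix $\Gamma$ of one full cycle satisfies $\rho(\Gamma)=\max_{z\in\Lambda}|R(z)|^2$, whatever the value of $\alpha$. A cycle is convergent if and only if*

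$$\prod_{j=1}^m|z-\zeta_j|<\prod_{j=1}^m|z+\zeta_j| \tag{2.1}$$

*for every $z\in\Lambda$ with $|z|\le1$.*

*Proof.* With $\zeta=e^{2\mathrm i\theta}$, we have

$$2W_\theta=e^{-\mathrm i\theta}\overline{\mathbf A}(C+\zeta I),\qquad 2\mathrm iT_\theta=e^{-\mathrm i\theta}\overline{\mathbf A}(C-\zeta I).$$

Thus $\theta$ is admissible exactly when $-\zeta\notin\Lambda$, and then

$$S_\theta=-\mathrm i(C+\zeta I)^{-1}(C-\zeta I). \tag{2.2}$$

Write the error as $\mathbf A^{-1}c-u=p+\mathrm i\tilde p$ with $p,\tilde p$ real. Algorithm 2.1 gives $d_1=S_\theta p+\tilde p$ and $d_2=(I+S_\theta^2)p$. One step therefore acts on $(p,\tilde p)$ by

$$\Gamma_\theta=\begin{pmatrix}-S_\theta^2&0\\ \alpha^{-1}T_\theta(I+S_\theta^2)-S_\theta&0\end{pmatrix}. \tag{2.3}$$

Hence $\Gamma=\Gamma_{\theta_m}\cdots\Gamma_{\theta_1}$ is block triangular, with diagonal blocks $R(C)^2$ and $0$. Finally, inequality (2.1) is invariant under $z\mapsto1/\bar z$, and its validity on $\Lambda$ forces every angle to be admissible. □

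**Remark 2.1.** For $m=1$, condition (2.1) says that $\Lambda$ lies in the half-plane $\operatorname{Re}(\bar\zeta_1z)>0$. This replaces the criterion in [10, Theorem 4.1], which would exclude $W=T=I$ although $\omega=1$ gives $S_\theta=0$ there. Angles outside $[0,\pi/2]$, that is, negative values of $\omega$, are needed in general. For $W=-T=I$ we have $\Lambda=\{-\mathrm i\}$, and no angle in $[0,\pi/2]$ gives a factor of modulus less than one.

**Remark 2.2.** The scale-splitting step $W_\theta u^{(k+1)}=-\mathrm iT_\theta u^{(k)}+e^{-\mathrm i\theta}c$ has iteration matrix $-\mathrm iS_\theta$. Cycles of such steps also converge exactly under (2.1). Our results on cycles therefore apply to multi-step versions of the methods in [7, 13, 15].

## 3. Convergence of the Cyclic BM Iteration Method

We construct cycles from functions with values $\pm1$, and obtain these from the following classical result.

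**Lemma 3.1** (Hobby and Rice [8]). *Given $r$ integrable real functions $\phi_1,\dots,\phi_r$ on a bounded interval $J$, there is a piecewise constant $\chi:J\to\{\pm1\}$ with at most $r$ sign changes such that $\int_J\chi\phi_j=0$ for all $j$.*

A *sign function of order $m$* is a piecewise constant $s:\mathbb R\to\{\pm1\}$ with $s(t+\pi)=-s(t)$ and exactly $m$ jumps in $[0,\pi)$. Values at the jumps are ignored. The order is necessarily odd, and $s$ has $m$ upward jumps $\tau_1,\dots,\tau_m$ in $[0,2\pi)$.

For $|z|<1$, let $P_z(t)=(1-|z|^2)/|e^{\mathrm it}-z|^2$. The Poisson integral of $s$ is

$$H_s(z)=\frac1{2\pi}\int_Js(t)Q_z(t)\,dt,$$

where $J$ is any interval of length $\pi$ and, with $\zeta=e^{\mathrm it}$,

$$Q_z(t):=P_z(t)-P_z(t+\pi)=\frac{2z\zeta}{\zeta^2-z^2}+\frac{2\bar z\zeta}{1-\bar z^2\zeta^2}. \tag{3.1}$$

The next lemma adapts the exponential representation used in Markov's moment problem [9].

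**Lemma 3.2.** *Let $s$ be a sign function of order $m$, and put*

$$F(z):=\prod_{j=1}^m\frac{e^{\mathrm i\tau_j}+z}{e^{\mathrm i\tau_j}-z}.$$

*The equation $F(z)=\mathrm i$ has $m$ roots $\zeta_1,\dots,\zeta_m$, counted with multiplicity, all on the unit circle. The corresponding cycle satisfies*

$$|R|=\left|\frac{F-\mathrm i}{F+\mathrm i}\right|. \tag{3.2}$$

*Moreover, (2.1) holds at every $z$ with $|z|<1$ and $H_s(z)>0$, and at every $z=e^{\mathrm it}$ such that $s=1$ near $t$.*

*Proof.* The $j$th factor of $F$ has positive real part in the open unit disc. Its principal argument is a bounded harmonic function with boundary values $\frac\pi2\operatorname{sgn}\sin(t-\tau_j)$. The functions $s$ and $\sum_j\operatorname{sgn}\sin(t-\tau_j)$ have the same jumps, and both change sign under $t\mapsto t+\pi$, so they are equal.

It follows that $\frac\pi2H_s(z)$ is an argument of $F(z)$ for $|z|<1$, and that $\frac\pi2s(t)$ is an argument of $F(e^{\mathrm it})$ away from the jumps. As $|H_s|<1$, we have $\operatorname{Re}F>0$ in the open disc. Since $m$ is odd, $F(1/\bar z)=-\overline{F(z)}$, so $\operatorname{Re}F<0$ for $1<|z|\le\infty$.

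The zeros and poles of $F$ lie at the downward and upward jumps respectively, so $F$ has degree $m$. Hence $F=\mathrm i$ has $m$ roots, all on the circle. Because $F(-z)=1/F(z)$, the roots of $F=-\mathrm i$ are the points $-\zeta_j$. Therefore no factors cancel in $R$, and $(F-\mathrm i)/(F+\mathrm i)$ is a constant multiple of $R$. Evaluation at $0$ gives (3.2).

Consequently (2.1) holds wherever $\operatorname{Im}F>0$, which includes the stated points. □

**Theorem 3.1.** *Let $W,T$ be real symmetric matrices with $W+\mathrm iT$ nonsingular, and let $n_0\le n$ be the number of distinct points of $\Lambda$.*

*(i) Suppose that $W\otimes W+T\otimes T$ is singular. Then for every initial guess outside two proper real affine subspaces, no sequence of admissible angles makes the iterates converge to the solution. This includes sequences that are not periodic or that depend on the iterates.*

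*(ii) Suppose that $W\otimes W+T\otimes T$ is nonsingular. Then there is a convergent cycle of odd length at most $n_0$.*

*Proof.* We have

$$2(W\otimes W+T\otimes T)=\mathbf A\otimes\overline{\mathbf A}+\overline{\mathbf A}\otimes\mathbf A=(\overline{\mathbf A}\otimes\overline{\mathbf A})(C\otimes I+I\otimes C).$$

This matrix is nonsingular if and only if

$$\Lambda\cap(-\Lambda)=\emptyset. \tag{3.3}$$

(i) Choose nonzero $a,b\in\mathbb C^n$ with $a^TC=za^T$ and $b^TC=-zb^T$. By (2.2) and (2.3), an admissible step multiplies $a^Tp$ by $(z-\zeta)^2/(z+\zeta)^2$, and multiplies $b^Tp$ by the reciprocal of this number. Thus $(a^Tp)(b^Tp)$ never changes. The error can tend to zero only if $a^Tp=0$ or $b^Tp=0$ initially.

(ii) Let $z_1,\dots,z_N$ be the points of $\Lambda$ in the open unit disc, and let $e^{\mathrm it_1},\dots,e^{\mathrm it_L}$ be those on the circle. Then $n_0=2N+L$. By Lemmas 2.1 and 3.2, it suffices to find a sign function of order at most $2N+L$ such that

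$$H_s(z_j)>0\quad(1\le j\le N),\qquad s=1\ \text{near }t_l\quad(1\le l\le L). \tag{3.4}$$

If $N=0$, let $s(t)=\pm1$ according as $e^{\mathrm it}$ is nearer to $\Lambda$ or to $-\Lambda$. This function has order at most $L$. We may therefore assume $N\ge1$.

*Step 1: making the values $H_s(z_j)$ equal.* By (3.3), the $t_l$ are distinct modulo $\pi$. Choose an open interval $J$ of length $\pi$ that contains a representative $\hat t_l$ of each $t_l$ modulo $\pi$, and put

$$\gamma(t):=\prod_{l=1}^L\operatorname{sgn}(t-\hat t_l),\qquad t\in J.$$

As rational functions of $\zeta$, the functions $Q_{z_j}$ have nonempty, pairwise disjoint sets of poles, by (3.1) and (3.3). They are therefore linearly independent on $J$. Put $Q=(Q_{z_1},\dots,Q_{z_N})^T$. By continuity, there are disjoint open intervals $I_1,\dots,I_N\subset J$, containing no $\hat t_l$, such that $Q(\xi_1),\dots,Q(\xi_N)$ are linearly independent whenever $\xi_j\in I_j$ for all $j$.

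Apply Lemma 3.1 to the $2N-1$ functions

$$\gamma\,(Q_{z_j}-Q_{z_1})\quad(2\le j\le N),\qquad \mathbf 1_{I_j}\quad(1\le j\le N),$$

and extend $\gamma\chi$ from $J$ to a sign function $s$. The first group of conditions makes the numbers $H_s(z_j)$ equal. Replacing $\chi$ by $-\chi$ if necessary, we may take their common value to be nonnegative. The second group forces $s$ to have a jump at some $\xi_j\in I_j$ for each $j$.

*Step 2: making them positive.* All modifications of $s$ below are extended by the rule $s(t+\pi)=-s(t)$. The derivative of the vector $(H_s(z_1),\dots,H_s(z_N))^T$ with respect to the position of the jump $\xi_j$ is $\pm Q(\xi_j)/\pi$. These $N$ derivatives are linearly independent. By the inverse function theorem, a small displacement of $\xi_1,\dots,\xi_N$ makes every $H_s(z_j)$ positive.

*Step 3: the points on the circle.* If $s$ jumps at $t_l$, move that jump slightly so that $s=1$ near $t_l$. If it does not, then both $\gamma$ and $\chi$ change sign at $\hat t_l$, and two of their jumps have cancelled in the product. In this case, if $s=-1$ near $t_l$, reverse its sign on a short interval about $t_l$. This adds only the two jumps that had cancelled.

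Sufficiently small changes preserve the inequalities $H_s(z_j)>0$, so (3.4) now holds. The final function has at most $L+2N-1$ jumps in $J$, and possibly one at the left endpoint of $J$. Its order is thus at most $2N+L$. □

**Remark 3.1.** The determinant of $W\otimes W+T\otimes T$ is a nonzero polynomial in the entries of $W$ and $T$, so case (ii) holds for almost all pairs. If both matrices are nonsingular, case (i) occurs exactly when two eigenvalues of $W^{-1}T$ have product $-1$.

## 4. Shortest Cycles, Factorisations and Inclusion Sets

Suppose first that (3.3) holds and that $\Lambda$ lies on the unit circle. The second assumption means that the pencil $(T,W)$ has only real or infinite eigenvalues. It holds whenever some $W_\theta$ is definite.

The points of $\Lambda\cup(-\Lambda)$ divide the circle into open arcs. Call such an arc a *gap* if it has one end in $\Lambda$ and the other in $-\Lambda$. The gaps occur in antipodal pairs, and we call the number $q$ of pairs the *alternation number*.

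**Theorem 4.1.** *Assume that $\Lambda$ lies on the unit circle and satisfies (3.3). Then $q$ is odd, the shortest convergent cycle has length exactly $q$, and every convergent cycle has at least $(q+1)/2$ distinct angles modulo $\pi$.*

*Let $e^{\mathrm i\tau_1},\dots,e^{\mathrm i\tau_q}$ be the midpoints of the gaps that lead anticlockwise from $-\Lambda$ to $\Lambda$, and put*

$$G(\theta):=(-1)^{(q-1)/2}\prod_{j=1}^q\cot\left(\theta-\frac{\tau_j}2\right).$$

*The roots of $G(\theta)=1$ in $[0,\pi)$, counted with multiplicity, form a shortest convergent cycle. For this cycle,*

$$\rho(\Gamma)=\max_{e^{2\mathrm i\phi}\in\Lambda}\left(\frac{G(\phi)-1}{G(\phi)+1}\right)^2 .$$

*Proof.* The sign function used for $N=0$ in Theorem 3.1 jumps exactly at the midpoints of the gaps. Its order is $q$, which is therefore odd. In Lemma 3.2 we have $F(e^{2\mathrm i\theta})=\mathrm iG(\theta)$. This gives the stated convergent cycle and, by (3.2), its spectral radius.

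Now take any convergent cycle, of length $m$. The function

$$\prod_{j=1}^m|e^{\mathrm it}+\zeta_j|^2-\prod_{j=1}^m|e^{\mathrm it}-\zeta_j|^2$$

is a trigonometric polynomial of degree at most $m$. It is positive on $\Lambda$ and negative on $-\Lambda$, so it vanishes in each of the $2q$ gaps. Hence $m\ge q$.

Next cancel all pairs of reciprocal factors in $R$. There remain $r\ge1$ shifts $e^{\mathrm i\psi_j}$ with positive multiplicities $m_j$, where the $\psi_j$ are distinct modulo $\pi$ and $r$ is at most the number of distinct angles. The function $\log|R(e^{\mathrm it})|$ is smooth on $2r$ arcs, with derivative

$$\sum_{j=1}^r\frac{m_j}{\sin(t-\psi_j)}.$$

Clearing denominators gives a nonzero trigonometric polynomial of degree at most $r-1$, so the derivative has at most $2r-2$ zeros. By Rolle's theorem, $|R|=1$ at no more than $4r-2$ points of the circle. Each gap contains such a point, so $r\ge(q+1)/2$. □

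**Corollary 4.1.** *For every $n$ there is a system of order $n$ satisfying (3.3) whose shortest convergent cycle has as its length the largest odd integer not exceeding $n$. Every convergent cycle for this system has at least $\lceil n/2\rceil$ distinct angles modulo $\pi$.*

*Proof.* Let $q$ be that odd integer. Take $W=I$, and let $T$ be diagonal with entries $\tan(j\pi/q)$, $0\le j<q$, one of them repeated if $n$ is even. Then $\Lambda$ consists of the $q$th roots of unity, which interlace with their negatives. The alternation number is $q$, and $(q+1)/2=\lceil n/2\rceil$. □

**Corollary 4.2.** *If $T\succ0$, $W$ has $\nu$ negative eigenvalues and (3.3) holds, then some cycle of length at most $2\nu+1$ is convergent.*

*Proof.* The points of $\Lambda$ are $(w+\mathrm i)/(w-\mathrm i)$ with $w\in\sigma(T^{-1}W)\subset\mathbb R$. Such a point lies on the half-circle $\{e^{\mathrm it}:0<t\le\pi\}$ exactly when $w\ge0$. By Sylvester's law of inertia, this half-circle contains at most $\nu$ points of $-\Lambda$, and the opposite one contains at most $\nu$ points of $\Lambda$.

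At most $4\nu$ gaps have one of these exceptional points as an end. Any other gap has its ends in different half-circles, and there are at most two such gaps. Thus $2q\le4\nu+2$. □

We now return to arbitrary spectra and show that the second lower bound in Corollary 4.1 is the worst case. Define

$$\kappa(z,\psi):=\log\left|\frac{e^{\mathrm i\psi}+z}{e^{\mathrm i\psi}-z}\right|.$$

Then $\kappa(z,\psi+\pi)=-\kappa(z,\psi)$ and $-\log|R(z)|=\sum_j\kappa(z,2\theta_j)$.

**Theorem 4.2.** *If $W\otimes W+T\otimes T$ is nonsingular, there is a convergent cycle with at most $\lceil n_0/2\rceil\le\lceil n/2\rceil$ distinct angles.*

*Proof.* Keep the notation of Theorem 3.1 and put $z_{N+l}=e^{\mathrm it_l}$. Let $\Omega=\{\psi:e^{\mathrm i\psi}\notin\Lambda\cup(-\Lambda)\}$. For $\psi\in\Omega$, let $k(\psi)\in\mathbb R^{N+L}$ have the entries $k_j(\psi)=\kappa(z_j,\psi)$. With $\zeta=e^{\mathrm i\psi}$,

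$$k_j'(\psi)=-\mathrm i\left(\frac{z_j\zeta}{\zeta^2-z_j^2}-\frac{\bar z_j\zeta}{1-\bar z_j^2\zeta^2}\right),$$

which for $j=N+l$ equals $-1/\sin(\psi-t_l)$. These rational functions have nonempty, disjoint sets of poles, so the $k_j$ are linearly independent on every interval. Adding one column at a time gives the following property.

(G) For any selection of rows, any linearly independent family of columns can be completed to a basis by columns $k(\psi)$, and the tuples of points $\psi$ that do so form an open dense set.

*Step 1: reduction to a sign problem.* Suppose that $y=\sum_{j=1}^r\beta_jk(\psi_j)$ has its first $N$ entries positive, and has $r'$ nonpositive entries. Replacing $\psi_j$ by $\psi_j+\pi$ where necessary, assume $\beta_j\ge0$. Form a cycle that contains $\psi_j/2$ exactly $\lfloor M\beta_j\rfloor$ times, together with one angle satisfying $e^{2\mathrm i\theta}=z_l$ for each $l$ with $y_l\le0$.

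These angles are admissible. If $y_l\le0$, then $R(z_l)=0$. Otherwise $-\log|R(z_l)|=My_l+O(1)$, which is positive for large $M$. It therefore suffices to achieve

$$r+r'\le N+\lceil L/2\rceil=\lceil n_0/2\rceil.$$

If $L=0$, property (G) gives $r=N$ and $r'=0$.

Let $L\ge1$. For $\psi_1,\dots,\psi_{N+1}\in\Omega$ and $l>N$, let $D_l$ be the determinant formed by rows $1,\dots,N,l$ of $[k(\psi_1),\dots,k(\psi_{N+1})]$. Suppose that all $D_l$ are nonzero and that more than half of them have the same sign.

The cofactors of the last row give a combination of the columns with entries $0,\dots,0,D_{N+1},\dots,D_{N+L}$. Choose its sign so that more than half of the last $L$ entries are positive. The first $N$ rows have rank $N$, so a small perturbation makes the first $N$ entries positive too. This gives $r=N+1$ and $r'\le\lceil L/2\rceil-1$, as required.

For odd $L$, property (G) supplies such a tuple. For even $L$, it suffices to find two tuples, each with all $D_l\ne0$, whose sign patterns differ in exactly one place.

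*Step 2: even $L\ge2$.* If $N=0$, then $D_l$ has the sign of $\cos(\psi_1-t_l)$, and these signs change one at a time as $\psi_1$ varies.

Let $N\ge1$. The function $k_1$ has only one zero modulo $\pi$. Hence there is an eigenvalue $z_*=e^{\mathrm it_*}$ on the circle with $k_1(t_*)\ne0$. We use $*$ for its row index. Take $\psi_1=t_*+\mu-\delta$ and $\psi_2=t_*+\mu+\delta$ with $\delta>0$, and replace the first two columns by

$$a=\frac{k(\psi_1)+k(\psi_2)}2,\qquad b=\frac{k(\psi_2)-k(\psi_1)}{2\delta}.$$

The determinants become $\tilde D_l=D_l/(2\delta)$. Outside row $*$, the entries of $a$ and $b$ are analytic in $(\mu,\delta)$ near $(0,0)$, with values $k_j(t_*)$ and $k_j'(t_*)$ there.

Let $a_0\ne0$ and $b_0$ consist of the first $N$ of these values. Let $M_a$ and $M_b$ be the cofactors of $a_*$ and $b_*$ in $\tilde D_*$, evaluated at $(0,0)$. By (G), we can fix $\psi_3,\dots,\psi_{N+1}$ so that:

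- $M_b\ne0$;
- $M_a\ne0$ unless $b_0=0$;
- no $\tilde D_l$ with $l\ne*$ vanishes identically near $(0,0)$.

For the last requirement, apply (G) to one generic pair $\psi_1,\psi_2$ near $t_*$.

Now put $\ell=\log(1/\delta)$ and $\mu=\lambda\delta^2\ell$ with $\lambda\ne0$ fixed, and let $\delta\to0$. From $k_*(t_*+x)=\log(2/|x|)+O(x^2)$ we get $a_*=\ell+O(1)$ and $b_*=-\lambda\ell+o(1)$. Therefore

$$\tilde D_*=\ell\,\big(M_a-\lambda M_b+o(1)\big). \tag{4.1}$$

If $b_0=0$, then $M_a=0$, and $\tilde D_l(0,0)=k_l'(t_*)M_b\ne0$ for $l\ne*$. The choices $\lambda=\pm1$ give the two tuples.

If $b_0\ne0$, take $\lambda=M_a/(2M_b)$ and $\lambda=2M_a/M_b$. These two numbers have the same sign, and they give opposite signs in (4.1). For $l\ne*$, consider the nonzero Taylor terms $\gamma_{jh}\mu^j\delta^h$ of $\tilde D_l$ for which $2j+h$ is least, and select the one with the largest $j$. Then

$$\tilde D_l=\gamma_{jh}\lambda^j\delta^{2j+h}\ell^j\,(1+o(1)).$$

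For small $\delta$ this is nonzero, with the same sign for both values of $\lambda$. So again only the sign of $D_*$ differs. □

In applications one usually knows only a set that contains the spectrum. Let $E$ be a nonempty compact subset of $\{0<|z|\le1\}$. Let $\mathcal S(E)$ be the class of nonsingular complex symmetric matrices, of all orders, with $\Lambda\cap\{|z|\le1\}\subset E$. Write $\hat E$ for the union of $E$ and the bounded components of $\mathbb C\setminus E$.

**Theorem 4.3.** *There is a single cycle that is convergent for every matrix in $\mathcal S(E)$ if and only if $\hat E\cap(-\hat E)=\emptyset$. For such a cycle, $\rho(\Gamma)\le\max_E|R|^2<1$ throughout $\mathcal S(E)$.*

*Proof.* For $0\le b<1$, a direct computation gives

$$\mathbf A=e^{\mathrm i\phi}\begin{pmatrix}1&\mathrm ib\\ \mathrm ib&-1\end{pmatrix}\quad\Longrightarrow\quad\Lambda=\left\{e^{2\mathrm i\phi}\,\frac{1-b}{1+b},\ e^{2\mathrm i\phi}\,\frac{1+b}{1-b}\right\}. \tag{4.2}$$

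Thus a cycle is convergent throughout $\mathcal S(E)$ exactly when (2.1) holds on all of $E$. The bound on $\rho(\Gamma)$ follows by compactness.

Suppose that (2.1) holds on $E$. The bounded components of $\mathbb C\setminus E$ lie in the open unit disc, where $R$ has no poles. By the maximum principle, $|R|<1$ on $\hat E$. Since $R(z)R(-z)=1$, the sets $\hat E$ and $-\hat E$ are disjoint.

Conversely, suppose that they are disjoint. Each has connected complement, and hence so does their union. Also $0\notin\hat E$, so $\log z$ has a holomorphic branch near $\hat E$. Choose $M$ with $M+\log|z|\ge1$ on $\hat E$, and extend $M+\log z$ as an odd function to a neighbourhood of $\hat E\cup(-\hat E)$.

By Runge's theorem, this function can be approximated by polynomials, together with its first derivative, uniformly on that union. Taking the odd part of an approximant, we obtain an odd polynomial $\varphi$ with

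$$\operatorname{Re}\varphi(z)>0,\qquad\operatorname{Re}\big(z\varphi'(z)\big)>0\qquad(z\in E).$$

Put $\beta(\psi)=\operatorname{Re}(e^{\mathrm i\psi}\varphi'(e^{\mathrm i\psi}))$ and $\beta^+=\max(\beta,0)$. For $|z|\le1$ we have the $L^2$ expansion

$$\kappa(z,\psi)=2\operatorname{Re}\sum_{j=1,3,5,\dots}\frac{z^je^{-\mathrm ij\psi}}j.$$

By orthogonality, and because $\kappa$ and $\beta$ both change sign under $\psi\mapsto\psi+\pi$,

$$\frac1\pi\int_0^{2\pi}\kappa(z,\psi)\beta^+(\psi)\,d\psi=\frac1{2\pi}\int_0^{2\pi}\kappa(z,\psi)\beta(\psi)\,d\psi=\operatorname{Re}\varphi(z).$$

Let $Y=\{\psi\in[0,2\pi]:\beta(\psi)\ge0\}$. If $-e^{\mathrm i\psi}\in E$, then $\beta(\psi)<0$. Hence $e^{\mathrm i\psi}+z\ne0$ on the compact set $E\times Y$, and $\kappa_B:=\min(\kappa,B)$ is continuous there. By monotone convergence and compactness, there is a $B$ such that $\int\kappa_B(z,\psi)\beta^+(\psi)\,d\psi>0$ for all $z\in E$.

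Approximate the probability measure proportional to $\beta^+d\psi$ weakly by averages of point masses at $\psi_1,\dots,\psi_m\in Y$. Since $\kappa_B$ is uniformly continuous, the corresponding integrals converge uniformly on $E$. For a sufficiently good approximation,

$$\sum_j\kappa(z,\psi_j)\ge\sum_j\kappa_B(z,\psi_j)>0\qquad(z\in E).$$

This is (2.1) for the angles $\theta_j=\psi_j/2$. □

**Remark 4.1.** One cannot replace $\hat E$ by $E$. If $E=\{|z-\frac12|=\frac14\}\cup\{-\frac12\}$, each matrix in $\mathcal S(E)$ has a convergent cycle, but no cycle serves them all.

## 5. Examples

All bounds in this section are derived analytically.

**Example 5.1.** Consider the indefinite Helmholtz operator $-\Delta-40+20\mathrm i$ on the unit square, with Dirichlet conditions and five-point differences of mesh size $h\le1/32$. Then $W=K-40I$ and $T=20I$, where $K$ has the eigenvalues $\mu_j+\mu_l$ with

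$$\mu_j=4h^{-2}\sin^2(j\pi h/2),\qquad j^2\pi^2\left(1-\frac{j^2\pi^2h^2}{12}\right)\le\mu_j\le j^2\pi^2 .$$

The distinct eigenvalues $w_1<w_2<\cdots$ of $T^{-1}W$ therefore satisfy

$$w_1\in[-1.02,-1],\qquad w_2\in[0.46,0.5],\qquad w_j\ge1.93\quad(j\ge3).$$

For the cycle with $\omega=\cot\theta=-1,\ \frac12,\ 4$, we have

$$|R|=\left|\frac{(w+1)(2w-1)}{(w-1)(w+2)}\right|\cdot\left|\frac{w-4}{4w+1}\right|.$$

This is below $0.13$ on the first two intervals. For $w\ge1.93$, the first factor equals $2+(3-w)/(w^2+w-2)<2.3$, and the second is at most $1/4$. Hence $\rho(\Gamma)<1/3$ on every such mesh.

The map $z\mapsto-z$ corresponds to $w\mapsto-1/w$, and

$$w_1<-1/w_3<w_2<-1/w_1<w_3 .$$

There are thus at least four gaps, so $q\ge3$. By Theorem 4.1, BM, VBM, PBM with any fixed $\omega$, and every cycle of length two all fail to be convergent. The cycle above is a shortest one.

**Example 5.2.** Let

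$$\mathbf A=\mathbf A_0\oplus e^{\mathrm i\pi/3}\mathbf A_0\oplus e^{2\mathrm i\pi/3}\mathbf A_0,\qquad \mathbf A_0=\begin{pmatrix}3&\mathrm i\\ \mathrm i&-3\end{pmatrix}.$$

Every $W_\theta$ has trace zero, so none of the definiteness assumptions in Section 1 holds, even after rotation. By (4.2), the points of $\Lambda$ in the unit disc are the cube roots of $1/8$. The cycle $(0,\pi/3,2\pi/3)$ has $R(z)=(z^3-1)/(z^3+1)$, so $\rho(\Gamma)=49/81$.

For any fixed angle, one of these three points satisfies $|z+\zeta|^2\le3/4$. By (2.2), $S_\theta$ then has an eigenvalue $v$ with

$$\operatorname{Im}v=\frac{1-|z|^2}{|z+\zeta|^2}\ge1,$$

so PBM is not convergent.

Relaxation does not help, by the classical restriction on SOR with complex Jacobi eigenvalues [17]. The GSOR matrix of the rotated system, with real parameter $\tau$, has eigenvalues $\eta_1^2,\eta_2^2$, where $\eta_1\eta_2=\tau-1$ and $\eta_1+\eta_2=\mathrm i\tau v$. Convergence would give $\eta_1=ae^{\mathrm i\gamma}$ and $\eta_2=be^{-\mathrm i\gamma}$ with $a,b\in(-1,1)$, and hence $|\operatorname{Im}v|\le|a+b|/(1+ab)<1$. Thus PGSOR fails for every fixed angle and every real relaxation parameter.

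**Example 5.3.** For $W=\operatorname{diag}(2,-1)$ and $T=\operatorname{diag}(1,2)$, the matrix $\mathbf A$ has condition number one and $T\succ0$. However, $W\otimes W+T\otimes T=\operatorname{diag}(5,0,0,5)$. The product $p_1p_2$ of the real parts of the two error components is conserved by every admissible step.

## 6. Concluding Remarks

Once its angle may vary, the BM iteration can solve every nonsingular complex symmetric system except those for which $W\otimes W+T\otimes T$ is singular. For the solvable systems of order $n$, the worst-case shortest cycle length is the largest odd integer not exceeding $n$, and the worst-case least number of factorisations is $\lceil n/2\rceil$. The two minima need not be attained by the same cycle.

These results concern convergence in exact arithmetic. The angles depend on spectral information, the inner matrices may be indefinite, and the convergence factor may be close to one. We do not claim that the cycles are faster than relaxed or Krylov-accelerated methods where those converge. A formula for the shortest cycle of an individual system with nonreal eigenvalues remains to be found.
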